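# Higher-order optimality conditions along parabolas

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parabolic local minimizer, in the sense of Ginchev and Ivanov, is a feasible point which is a local minimizer along every parabola issuing from it. We determine how far the objective function can drop at feasible points lying at distance $r$ from such a point. For linear constraints and a $C^{4,1}$ objective the drop is $o(r^{9/2})$. It is $o(r^5)$ if, in addition, the critical cone is a subspace. For nonlinear problems with $C^{2,1}$ data and the Mangasarian–Fromovitz condition it is $O(r^3)$. None of the three exponents can be raised by an amount independent of the dimension, even if all polynomial curves of a fixed degree are tested. For linear constraints and a $C^{l,\alpha}$ objective with $1<k=l+\alpha<9/2$, we prove that growth of order $k$ along each parabola separately implies an isolated local minimum of order $k$. This fails for every $k\ge 9/2$. Finally, local minimality of a cubic polynomial on a polyhedron is decided by curves of degree three in every dimension, but not by parabolas.

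*Keywords:* Parabolic local minimum; Higher-order optimality conditions; Isolated local minimum; Linear constraints; Cubic polynomials

## 1. Introduction

Most optimality conditions are found by restricting a problem to rays or parabolas. This always gives necessary conditions. Sufficiency is harder, because the neighbourhood and the growth constant depend on the curve. At order two the matter is well understood. Ben-Tal and Zowe [3] proved that a stationary point of a $C^{1,1}$ function is a strict local minimizer if all second-order directional derivatives are positive, and Bednařík and Pastor [2] weakened the smoothness assumption. Ginchev and Ivanov [8] treated inequality constraints and showed that $C^1$ data are not enough. They also introduced the notions of parabolic local minimum and isolated parabolic local minimum of second order.

At higher orders, isolated minima are characterized by derivatives of Hadamard type [12,15], which involve all sequences approaching the point. Necessary conditions along polynomial arcs are given in [4]. Third- and fourth-order tests for smooth functions are studied in [6,7,9]. Rays decide local minimality in quadratic programming [5], and parabolas decide it for cubic polynomials without constraints [1].

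We ask what a parabolic local minimum says about the feasible points off the parabolas, and up to which order parabolas detect an isolated minimum. We consider the problem

$$\text{Minimize}\quad f_0(x)\quad\text{subject to}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $x\in\mathbf R^n$. Let $S$ be its feasible set, let $\bar x$ be a parabolic local minimizer, and put $r=\|x-\bar x\|$. We obtain the following bounds as $x\to\bar x$ in $S$.

| Constraints | Data | Lower bound for $f_0(x)-f_0(\bar x)$ |
|---|---|---|
| linear | $C^{4,1}$ | $-o(r^{9/2})$ |
| linear, critical cone a subspace | $C^{4,1}$ | $-o(r^5)$ |
| Mangasarian–Fromovitz condition | $C^{2,1}$ | $-O(r^3)$ |

The first line is the main one. It needs neither strict complementarity nor an assumption on the rank of the Hessian. Each exponent is the largest that is valid in all dimensions, and it stays so if parabolas are replaced by polynomial curves of any fixed higher degree. The proofs for linear constraints rest on one observation: along a sequence in a polyhedral cone one can choose coordinates in which the leading terms of a nonnegative cubic form cannot cancel.

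Section 2 deals with isolated minima of order $k$. Section 3 contains the three bounds and their sharpness. Cubic problems are treated in Section 4, and Section 5 compares the results with earlier ones.

## 2. Conditions for an isolated local minimum of order $k$

We start with the definitions. A *parabola* is a curve $\gamma(t)=\bar x+td+t^2z$, $t\ge0$, with $d,z\in\mathbf R^n$. Rays are included. The first notion below, and the second one for $k=2$, come from [8].

**Definition 1.** Let $\bar x\in S$ and let $k>1$ be real. The point $\bar x$ is a *parabolic local minimizer* (pl-minimizer) if for every parabola $\gamma$ we have $f_0(\gamma(t))\ge f_0(\bar x)$ for all sufficiently small $t\ge 0$ with $\gamma(t)\in S$. It is an *isolated pl-minimizer of order $k$* if for every parabola there is $A>0$ such that
$$f_0(\gamma(t))\ge f_0(\bar x)+A\|\gamma(t)-\bar x\|^k$$
for all sufficiently small $t\ge0$ with $\gamma(t)\in S$. It is an *isolated local minimizer of order $k$* if $\mu_k>0$, where
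$$\mu_k:=\liminf_{x\to\bar x,\ x\in S\setminus\{\bar x\}}\frac{f_0(x)-f_0(\bar x)}{\|x-\bar x\|^k}.$$

Write $k=l+\alpha$ with $l$ an integer and $0<\alpha\le1$. We denote by $\mathcal H^k$ the class of functions which are $C^{l,\alpha}$ near $\bar x$. Thus $\mathcal H^2=C^{1,1}$, $\mathcal H^4=C^{3,1}$ and $\mathcal H^5=C^{4,1}$.

Let $I$ be the set of constraints active at $\bar x$, and put
$$T=\{d\mid \nabla f_i(\bar x)d\le0,\ i\in I\},\qquad K=\{d\in T\mid\nabla f_0(\bar x)d\le0\}.$$
The cone $K$ is the *critical cone*. We say that the constraints are linear if $f_1,\dots,f_m$ are affine; the case $m=0$ is allowed. Then $S$ coincides with $\bar x+T$ near $\bar x$.

In the lemmas and in all proofs we take $\bar x=0$ and $f_0(0)=0$. Sequences are indexed by $\nu$, and the index is often omitted. Estimates are meant for large $\nu$. The letters $C$ and $\kappa$ denote positive constants which do not depend on $\nu$ and may change from line to line. We use Hoffman's bound [11]: the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the largest violation.

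**Lemma 1.** *Let the constraints be linear, $f_0\in C^1$, and $\nabla f_0(0)d=0$ for all $d\in K$. Let $x_\nu\in S\setminus\{0\}$, $x_\nu\to0$ and $f_0(x_\nu)\le o(\|x_\nu\|)$. Then there are $x'_\nu\in K$ with $\|x'_\nu-x_\nu\|=o(\|x_\nu\|)$ and $f_0(x'_\nu)\le f_0(x_\nu)$.*

**Proof.** The function $\ell=\nabla f_0(0)$ is nonnegative on $T$. Hence $0\le\ell(x)\le o(\|x\|)$. Hoffman's bound gives $x'\in K$ with $\|x-x'\|\le C\ell(x)$. By the mean-value theorem, $f_0(x)-f_0(x')=\ell(x)+o(1)\|x-x'\|\ge0$. □

The next lemma is a conic form of the decomposition of an infinitesimal vector into separated scales; see, for instance, [10].

**Lemma 2.** *Let $x_\nu$ be nonzero points of a polyhedral cone $K$. There are linearly independent unit vectors $v_1,\dots,v_p\in K$ such that, along a subsequence,*
$$x=a_1v_1+\dots+a_pv_p,\qquad a_i>0,\qquad a_1/\|x\|\to1,\qquad a_{i+1}/a_i\to0. \tag{1}$$

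**Proof.** After intersecting $K$ with an orthant that contains infinitely many $x_\nu$, we may assume that $K=\{x\mid \ell_j(x)\ge0\ \text{for all } j\}$ is pointed. We use induction on $\dim K$. Pass to a subsequence with $x/\|x\|\to v_1$. The set $J=\{j\mid\ell_j(v_1)>0\}$ is nonempty. Put
$$a_1=\min_{j\in J}\ell_j(x)/\ell_j(v_1).$$
Then $a_1/\|x\|\to1$, the vector $x'=x-a_1v_1$ belongs to $K$, and $\|x'\|=o(\|x\|)$. We may assume that the minimum is always attained at the same $j$. Then $x'\in K\cap\ker\ell_j$, while $v_1\notin\ker\ell_j$. If $x'=0$ along a subsequence, we stop. Otherwise we apply the induction hypothesis to $x'$. □

Whenever we use (1), we pass to a further subsequence along which the ratio of any two monomials of degree at most three in $a_1,\dots,a_p$ has a limit in $[0,+\infty]$. A monomial $M$ occurring in a polynomial $Q$ of degree at most three is called *leading* if every monomial occurring in $Q$ is $O(M)$. If $Q\neq 0$, then leading monomials exist and are comparable with each other, and all remaining monomials of $Q$ are $o(M)$.

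The following lemma is related to the familiar fact that a nonnegative polynomial has positive coefficients at the vertices of its Newton polytope [14].

**Lemma 3.** *Let $Q(a_1,\dots,a_p)$ be a form of degree two or three. If some leading monomial has a negative coefficient, then $Q$ takes a negative value on $\mathbf R^p_+$. If $Q\ge0$ on $\mathbf R^p_+$, then along the sequence $Q\ge\kappa M$ for every monomial $M$ occurring in $Q$.*

**Proof.** Let a leading monomial $M$ have coefficient $c<0$. Set the variables which do not appear in $M$ equal to zero.

Suppose that at most two variables remain. The ratio of two different monomials of the same degree in these variables tends to $0$ or to $+\infty$. So the restricted form equals $(c+o(1))M<0$.

Otherwise $M=\xi\eta\zeta$, where $\xi,\eta,\zeta$ are three of the variables, $\eta/\xi\to0$ and $\zeta/\eta\to0$. The ratios of
$$\xi^3,\qquad\xi^2\eta,\qquad\xi^2\zeta,\qquad\xi\eta^2 \tag{2}$$
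to $M$ tend to $+\infty$, so these monomials do not occur. The restricted form is therefore $\xi\zeta(c\eta+c'\zeta)+Q_0(\eta,\zeta)$. It is negative if we take $\eta=1$, fix a small $\zeta>0$, and then take $\xi$ large.

Thus a nonnegative $Q$ has only positive leading coefficients, which gives the second claim. □

Now let $P=P_2+P_3+P_4$, where $P_j$ is a form of degree $j$, possibly zero. Uniformly for bounded $d$ and $z$,
$$P(td+t^2z)=t^2P_2(d)+t^3\big(P_3(d)+\nabla P_2(d)z\big)+t^4H(d,z)+t^5G(d,z)+O(t^6), \tag{3}$$
where
$$H(d,z)=P_2(z)+\nabla P_3(d)z+P_4(d),\qquad G(d,z)=\tfrac12\nabla^2P_3(d)[z,z]+\nabla P_4(d)z.$$
Put
$$D=\{(d,z)\in K\times K\mid P_2(d)=P_3(d)=\nabla P_2(d)z=0\}$$
and consider two conditions.

**(A)** $P_2\ge0$ on $K$, and $P_3(d)\ge0$ whenever $d\in K$ and $P_2(d)=0$.

**(B)** $H\ge0$ on $D$.

Under (A), a zero of $P_2$ in $K$ minimizes $P_2$ over $K$. Hence
$$\nabla P_2(d)z\ge0\qquad\text{if } d,z\in K \text{ and } P_2(d)=0. \tag{4}$$

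**Lemma 4.** *Assume* (A)*. Let $x_\nu\in K\setminus\{0\}$, $r=\|x_\nu\|\to0$ and $P(x_\nu)\le Cr^4$. Then, along a subsequence,*
$$x_\nu=rd_\nu+r^2z_\nu,\qquad d_\nu,z_\nu\in K,\qquad P_2(d_\nu)=0,\qquad(d_\nu,z_\nu)\to(d,z)\in D,$$
*where $\|d\|=1$ and $H(d,z)\le\liminf P(x_\nu)/r^4$. In particular, $P(x)/\|x\|^4$ is bounded below for small nonzero $x\in K$.*

**Proof.** Use (1) and put $d=v_1$. Since $P(x)/r^2\to P_2(d)$, we have $P_2(d)=0$. Let $s\ge1$ be the largest index such that $P_2$ vanishes on the span of $v_1,\dots,v_s$. Put
$$y=\sum_{i\le s}a_iv_i,\qquad w=\sum_{i>s}a_iv_i.$$

If $s<p$, the form $P_2(\sum a_iv_i)$ contains a monomial in $a_1,\dots,a_{s+1}$. Such a monomial is at least $a_{s+1}^2$, and $\|w\|\le Ca_{s+1}$. Lemma 3 gives $P_2(x)\ge\kappa\|w\|^2$. This is trivially true if $s=p$. By (A) we have $P_3(y)\ge0$, so $P_3(x)\ge-Cr^2\|w\|$. Therefore
$$\kappa\|w\|^2-Cr^2\|w\|\le Cr^4,$$
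and $w=O(r^2)$.

Put $d_\nu=y/r$ and $z_\nu=w/r^2$. Then $d_\nu\to d$, and we may assume that $z_\nu\to z$. By (3),
$$P(x_\nu)=r^3\big(P_3(d_\nu)+\nabla P_2(d_\nu)z_\nu\big)+r^4H(d_\nu,z_\nu)+O(r^5). \tag{5}$$
Both terms in the parentheses are nonnegative by (A) and (4). Hence both are $O(r)$, and $(d,z)\in D$. Dropping them gives the inequality for $H(d,z)$. That inequality also excludes sequences with $P(x_\nu)/r^4\to-\infty$. □

**Lemma 5.** *Assume* (A) *and* (B)*, and put $\beta=\liminf P(x)/\|x\|^{9/2}$ as $x\to0$ in $K\setminus\{0\}$. Then $\beta>-\infty$. If $G$ is bounded below on the set*
$$\{(d,z)\in D\mid\|d\|=1,\ H(d,z)=0\}, \tag{6}$$
*then $\beta\ge0$.*

**Proof.** Suppose that $\beta<0$. We show that $\beta$ is finite and that $G$ is unbounded below on (6). Choose a sequence realizing $\beta$. For some $\varepsilon>0$,
$$P(x_\nu)\le-\varepsilon r^{9/2}. \tag{7}$$
Apply Lemma 4 and keep the notation of its proof. By (B), $H(d,z)=0$. Let $q$ be the largest index with $1\le q\le s$ such that $P_3$ vanishes on the span of $v_1,\dots,v_q$. Put $e_\nu=\sum_{i\le q}a_iv_i/r$, so that $e_\nu\to d$.

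*Step 1.* We prove that
$$r^3\nabla P_2(e_\nu)z_\nu+r^4H(e_\nu,z_\nu)\ge-Cr^5. \tag{8}$$
We have
$$b:=\nabla P_2(e_\nu)z_\nu=\sum_{i\le q,\ j>s}b_{ij}\,\frac{a_i}{r}\,\frac{a_j}{r^2},$$
where $b_{ij}=\nabla P_2(v_i)v_j\ge0$ by (4). For every pair with $b_{ij}>0$, mark the smaller of the coordinates $a_i/r$ and $a_j/r^2$, or either one in case of a tie. Every marked coordinate is at most $C\sqrt b$. Replacing all marked coordinates by zero turns $(e_\nu,z_\nu)$ into a point of $D$. Since $H$ is Lipschitz on bounded sets, (B) gives $H(e_\nu,z_\nu)\ge-C\sqrt b$. Now (8) follows from $b-Cr\sqrt b\ge-C^2r^2/4$.

*Step 2.* If $q=s$, then $e_\nu=d_\nu$, and (5) and (8) contradict (7). So $q<s$, and we can write
$$d_\nu=e_\nu+\delta u_\nu,\qquad\delta=a_{q+1}/r\to0,\qquad u_\nu\to u:=v_{q+1}.$$
The vector $u_\nu$ lies in the cone generated by $v_1,\dots,v_s$. Thus $\nabla P_2(u_\nu)z_\nu\ge0$ by (4). On this cone $P_3$ is nonnegative, and in the coordinates $a_i$ it contains a monomial in $a_1,\dots,a_{q+1}$. Lemma 3 and homogeneity give
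$$P_3(d_\nu)\ge\kappa\delta^3. \tag{9}$$
By the mean-value theorem,
$$H(d_\nu,z_\nu)-H(e_\nu,z_\nu)=\delta(\sigma+o(1)),\qquad\sigma:=\nabla^2P_3(d)[u,z]+\nabla P_4(d)u.$$
Together with (5) and (8), this yields
$$r^{-3}P(x_\nu)\ge P_3(d_\nu)+\delta\,\nabla P_2(u_\nu)z_\nu+r\delta(\sigma+o(1))-Cr^2. \tag{10}$$
By (9), the right-hand side is at least $\kappa\delta^3-Cr\delta-Cr^2$. The minimum of this expression over $\delta\ge0$ is at least $-Cr^{3/2}$. Hence $\beta>-\infty$.

*Step 3.* By (7), (9) and (10) we have $\kappa\delta^3-Cr\delta\le-\varepsilon r^{3/2}/2$. So $\delta/\sqrt r$ lies between two positive constants. It then follows from (7) and (10) that
$$\sigma<0,\qquad P_3(d_\nu)=O(\delta^3),\qquad\nabla P_2(u)z=0.$$
By Lemma 3, the second relation shows that neither $a_1^2a_{q+1}$ nor $a_1a_{q+1}^2$ occurs in $P_3$. This means that
$$\nabla P_3(d)u=0,\qquad\nabla^2P_3(d)[u,u]=0.$$
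Also $P_2(u)=\nabla P_2(d)u=0$, by the choice of $s$. Consequently, for every $\tau\ge0$,
$$(d,z+\tau u)\in D,\qquad H(d,z+\tau u)=0,\qquad G(d,z+\tau u)=G(d,z)+\tau\sigma.$$
Since $\sigma<0$, the function $G$ is unbounded below on (6). □

We can now show that the worst rate of growth is attained on a single parabola.

**Theorem 1.** *Let the constraints be linear, $\bar x\in S$, $S\ne\{\bar x\}$, $k>1$ and $f_0\in\mathcal H^k$. Suppose that either $k<9/2$, or $k\le5$ and $K$ is a subspace. Then*
$$\mu_k=\min_{d,z\in T,\ \|d\|=1}\ \liminf_{t\to+0}\frac{f_0(\bar x+td+t^2z)-f_0(\bar x)}{t^k}, \tag{11}$$
*where the values $\pm\infty$ are allowed. For $k<4$ the minimum is attained with $z=0$. In particular, $\bar x$ is an isolated local minimizer of order $k$ if and only if it is an isolated pl-minimizer of order $k$.*

**Proof.** The parabolas in (11) are feasible for small $t$, and $\|td+t^2z\|/t\to1$. So every lower limit in (11) is at least $\mu_k$. We must find one which is at most $\mu_k$, and we may assume that $\mu_k<+\infty$.

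Write $f_0(x)=\nabla f_0(0)x+P(x)+R(x)$, where $P$ is the sum of the Taylor terms of degrees $2,\dots,l$. Thus $P_j=0$ for $j>l$, and
$$|R(x)|\le C\|x\|^k,\qquad\|\nabla R(x)\|\le C\|x\|^{k-1}. \tag{12}$$
If $\nabla f_0(0)d<0$ for some $d\in K$, or if (A) fails, a ray gives the value $-\infty$ in (11). If $k>4$ and (A) holds but (B) fails at $(d,z)$, then $d\ne0$. After rescaling $t$, the corresponding parabola gives $-\infty$. We may therefore assume that $\nabla f_0(0)$ vanishes on $K$, that (A) holds, and that (B) holds when $k>4$.

Choose a sequence $x_\nu$ realizing $\mu_k$. By Lemma 1 we can take it in $K$. Put $r=\|x_\nu\|$ and assume that $x_\nu/r\to d$. By (12), $P(x_\nu)\le Cr^k$. We claim that for some $z\in K$, along a subsequence,
$$P(rd+r^2z)\le P(x_\nu)+o(r^k). \tag{13}$$
There are four cases.

(i) Let $k<4$. Then $P_4=0$. The bound $P(x_\nu)\le Cr^k$ and (A) give first $P_2(d)=0$ and then $P_3(d)=0$. Here we use that $P_j$ can be nonzero only if $j<k$. By Lemma 4, $P(x_\nu)\ge-Cr^4$. So (13) holds with $z=0$.

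(ii) Let $k=4$. Take $z$ from Lemma 4. Then $P(rd+r^2z)=r^4H(d,z)+O(r^5)$, and (13) follows.

(iii) Let $4<k<9/2$. Lemma 4 and (B) give $(d,z)\in D$ with $H(d,z)=0$. Thus $P(rd+r^2z)=O(r^5)$, while $P(x_\nu)\ge-Cr^{9/2}$ by Lemma 5.

(iv) Let $4<k\le5$ and let $K$ be a subspace. Again $(d,z)\in D$ and $H(d,z)=0$. Applying (A) to $\pm d_\nu$ and (4) to $\pm z_\nu$, we get $(d_\nu,z_\nu)\in D$. By (3) and (B),
$$P(x_\nu)\ge r^5G(d_\nu,z_\nu)+O(r^6)=P(rd+r^2z)+o(r^5).$$

This proves (13). The points $x_\nu$ and $rd+r^2z$ are at distance $o(r)$. By (12), the values of $R$ at these points differ by $o(r^k)$. Hence $f_0(rd+r^2z)\le f_0(x_\nu)+o(r^k)$, and (11) follows.

At an isolated pl-minimizer of order $k$ every lower limit in (11) is positive. Since the minimum is attained, $\mu_k>0$. The converse is immediate. □

At order four we obtain an explicit test.

**Theorem 2** (Fourth-order necessary and sufficient conditions). *Let the constraints be linear, $\bar x\in S$ and $f_0\in C^4$. Put $P_j(d)=\nabla^jf_0(\bar x)[d,\dots,d]/j!$ for $j=2,3,4$. Then $\bar x$ is an isolated local minimizer of order four if and only if $\nabla f_0(\bar x)$ vanishes on $K$, condition* (A) *holds, and $H(d,z)>0$ for all $(d,z)\in D$ with $d\neq0$.*

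**Proof.** We have $f_0(x)=\nabla f_0(0)x+P(x)+o(\|x\|^4)$. Necessity follows from (3). Conversely, let the conditions hold and suppose that $\mu_4\le0$. Lemma 1 gives a sequence in $K$ with $P(x_\nu)\le o(\|x_\nu\|^4)$. Lemma 4 then gives $(d,z)\in D$ with $\|d\|=1$ and $H(d,z)\le0$, a contradiction. □

The next examples show that neither the bound on $k$ nor the smoothness assumption in Theorem 1 can be dropped. In checking parabolas we may assume that $d\ne0$, because a parabola with $d=0$ is a reparametrized ray.

**Example 1.** Consider the problem
$$\text{Minimize}\quad f_0=x_2^3-x_1^3x_2+\tfrac14\|x\|^{9/2}\quad\text{subject to}\quad x_2\ge0.$$
Here $f_0\in\mathcal H^{9/2}$. On a feasible parabola with $d_2>0$ the term $x_2^3$ dominates. If $d_2=0$, the first two terms are $O(t^5)$. So the origin is an isolated pl-minimizer of order $9/2$. It is not a local minimizer, since $f_0(t,t^{3/2}/2)=(-1/8+o(1))t^{9/2}$.

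**Example 2.** At order five the conclusion fails for a polynomial:
$$\text{Minimize}\quad f_0=x_1^5+x_2^4+x_3^3-x_1^2x_2x_3\quad\text{subject to}\quad x\in\mathbf R^3_+.$$
Take a feasible parabola. If $d_3>0$, then $f_0\sim d_3^3t^3$. If $d_3=0<d_2$, then $f_0\sim d_2^4t^4$. If $d_2=d_3=0$, then $f_0\sim d_1^5t^5$. So the origin is an isolated pl-minimizer of order five. However, $f_0(t^4,t^5,3t^7)=-t^{20}+27t^{21}$.

**Example 3.** Let $1<k'<k$. We adapt the idea of [8, Example 4] to show that $\mathcal H^k$ cannot be replaced by $\mathcal H^{k'}$. Choose $\theta\in(1,2)$ with $\theta k'<k$. Put $\rho_j=4^{-\theta j}$ and $c_j=(4^{-j},\rho_j)\in\mathbf R^2$. Let $\varphi$ be smooth, supported in the ball of radius $1/2$ about the origin, with $\varphi(0)=1$. Define
$$f_0(x)=\|x\|^k-\sum_{j\ge1}\rho_j^{k'}\varphi\big((x-c_j)/\rho_j\big).$$
The summands have disjoint supports and bounded $\mathcal H^{k'}$ norms, and their derivatives of orders less than $k'$ tend uniformly to zero. Hence $f_0\in\mathcal H^{k'}$.

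On the supports, $x_2/x_1^\theta$ lies between two positive constants. A nonzero coordinate of a parabola vanishes to order one or two, so every parabola avoids the supports for small $t$. Thus the origin is an isolated pl-minimizer of order $k$. But $f_0(c_j)<0$ for large $j$.

**Remark 1.** Suppose that the constraints are nonlinear, belong to $\mathcal H^k$, and have linearly independent active gradients. A local $\mathcal H^k$ change of variables makes the active constraints linear, and Theorem 1 applies to the parabolas of the new variables. The change of variables is needed. For the problem of minimizing $x_2-2x_1^4$ subject to $x_2\ge x_1^4$, the origin is an isolated pl-minimizer of order two and is not a local minimizer.

## 3. Lower estimates at a parabolic local minimum

In this section no growth along parabolas is assumed. Recall that the Mangasarian–Fromovitz condition holds at $\bar x$ if some vector $v$ satisfies $\nabla f_i(\bar x)v<0$ for all $i\in I$.

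**Theorem 3.** *Let $\bar x$ be a pl-minimizer of* (P)*.*

(a) *If the constraints are linear and $f_0\in C^{4,1}$, then $\mu_{9/2}\ge0$.*

(b) *If, in addition, $K$ is a subspace, then $\mu_5\ge0$.*

(c) *If $f_0,\dots,f_m\in C^{2,1}$ and the Mangasarian–Fromovitz condition holds at $\bar x$, then $\mu_3>-\infty$.*

**Proof.** (a) Write $f_0(x)=\nabla f_0(0)x+P(x)+R(x)$, where $P=P_2+P_3+P_4$ and $|R(x)|\le C_0\|x\|^5$. Testing rays, we see that $\nabla f_0(0)$ vanishes on $K$ and that (A) holds. Testing the parabolas with $(d,z)\in D$ and using (3), we get (B). The same test gives $G\ge-C_0$ on the set (6). By Lemma 5, $f_0(x)\ge-o(\|x\|^{9/2})$ on $K$. Lemma 1 extends this estimate to $S$.

(b) We may assume that $S\ne\{0\}$. Apply (11) with $k=5$.

(c) The necessary conditions of [8, Theorem 6] hold at pl-minimizers, as noted in [8, Section 5]. For $C^2$ data they state the following. For every $d\in K$ there are $\lambda_i\ge0$, $i\in\{0\}\cup I$, not all zero, such that $L=\sum\lambda_if_i$ satisfies $\nabla L(0)=0$ and $\nabla^2L(0)[d,d]\ge0$. The equation $\nabla L(0)v=0$ shows that $\lambda_0>0$. It also shows that, with the normalization $\lambda_0=1$, the multipliers are bounded independently of $d$.

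Let $x\in S$, $f_0(x)<0$, and let $r=\|x\|$ be small. Then $\nabla f_i(0)x\le Cr^2$ for $i\in\{0\}\cup I$. Hoffman's bound gives $d\in K$ with $\|x-d\|\le Cr^2$. With the multipliers of this $d$,
$$f_0(x)\ge L(x)\ge\tfrac12\nabla^2L(0)[d,d]-Cr^3\ge-Cr^3.\qquad\square$$

We next show that curves of higher degree do not improve these exponents.

**Definition 2.** A point $\bar x\in S$ is a *minimizer along curves of degree $N$* if the following holds for every polynomial map $\gamma$ of degree at most $N$ with $\gamma(0)=\bar x$: we have $f_0(\gamma(t))\ge f_0(\bar x)$ for all sufficiently small $t\ge0$ with $\gamma(t)\in S$.

For $N=2$ this is the definition of a pl-minimizer.

**Lemma 6.** *Let $\xi,y_1,\dots,y_j$ be polynomials in $t$, and put $\eta_i=y_i/\xi$. Suppose that all $\eta_i\to0$ as $t\to+0$ and that, for small $t>0$,*
$$0<|\xi|\le|\eta_j|,\qquad|\eta_{i+1}-\eta_i^2|\le\tfrac34|\eta_j|\quad(1\le i<j). \tag{14}$$
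*Then $\deg\xi\ge2^{j-1}$.*

**Proof.** If $|\eta_{i+1}|\ge|\eta_j|$, then $\frac14|\eta_{i+1}|\le\eta_i^2\le\frac74|\eta_{i+1}|$, and hence $|\eta_i|\ge|\eta_{i+1}|$ for small $t$. By descending induction this applies to every $i<j$. So the rational function $\eta_{i+1}$ vanishes at zero to twice the order of $\eta_i$. The order of $\eta_1$ is at least one. Therefore $\eta_j$, and with it $\xi$, vanishes to order at least $2^{j-1}$. □

The examples below use repeated squaring, a standard device for producing large Łojasiewicz exponents [13].

**Theorem 4.** *Let $N\ge2$ and $\varepsilon>0$. For each of the following properties there is a problem* (P)*, in a dimension depending on $N$ and $\varepsilon$, which has that property, has polynomial data of degree at most six, and has the origin as a minimizer along curves of degree $N$:*

(a) *$S$ is a half-space and $\mu_{9/2+\varepsilon}=-\infty$;*

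(b) *$S=K=\mathbf R^n$ and $\mu_{5+\varepsilon}=-\infty$;*

(c) *the Mangasarian–Fromovitz condition holds at the origin and $\mu_3<0$.*

**Proof.** Choose $j$ with $2^{j-1}>N$, and then $p>j$ with $\rho:=2^{j-1-p}<\varepsilon/2$. For $\xi\in\mathbf R$ and $y\in\mathbf R^p$ put
$$V(\xi,y)=\sum_{i=1}^{p-1}(\xi y_{i+1}-y_i^2)^2+y_p^4.$$
This nonnegative quartic form vanishes only when $y=0$. By compactness, $V=o(\|(\xi,y)\|^4)$ implies that $\eta_i=y_i/\xi\to0$ for all $i$. On the curve $\xi=t^{2^p}$, $y_i=\xi t^{2^{i-1}}$, $t>0$, we have
$$V=\xi^6,\qquad y_j=\xi^{1+\rho},\qquad\|(\xi,y)\|\sim\xi. \tag{15}$$

A polynomial in $t$ has constant sign for small $t>0$. So if Definition 2 fails for polynomial data, some curve of degree at most $N$ is feasible and satisfies $f_0<0$ for all small $t>0$. We show in each case that such a curve satisfies the hypotheses of Lemma 6, contrary to the choice of $j$.

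(a) Minimize
$$f_0=V(\xi,y)+\xi^6+w^3-\xi^2y_jw\quad\text{subject to}\quad w\ge0.$$
If $f_0<0$ at a feasible point, then $\xi\ne0$ and $y_j>0$. Since $aw-w^3\le\frac12a^{3/2}$ for $a,w\ge0$, we get $V+\xi^6<\frac12|\xi|^3y_j^{3/2}$. Thus all $\eta_i\to0$ along the curve. Division by $\xi^4$ gives
$$\sum_{i<j}(\eta_{i+1}-\eta_i^2)^2+\xi^2<\tfrac12|\xi|^{1/2}|\eta_j|^{3/2}.$$
Hence $|\xi|<|\eta_j|$, and the right-hand side is less than $\eta_j^2/2$. So (14) holds.

On the other hand, on the curve (15) with $w=\frac12\xi^{(3+\rho)/2}$,
$$f_0=2\xi^6-\tfrac38\xi^{9/2+3\rho/2}.$$
As $\rho\le1/4$ and $\rho<\varepsilon/2$, we obtain $\mu_{9/2+\varepsilon}=-\infty$.

(b) Minimize $f_0=V(\xi,y)+\xi^6-\xi^3y_j^2$ without constraints. Along a curve with $f_0<0$ we have $\xi>0$, all $\eta_i\to0$, and
$$\sum_{i<j}(\eta_{i+1}-\eta_i^2)^2+\xi^2<\xi\eta_j^2.$$
Hence $\xi<\eta_j^2$ and $|\eta_{i+1}-\eta_i^2|<\eta_j^2$, which gives (14). On the curve (15) we have $f_0=2\xi^6-\xi^{5+2\rho}$. So $\mu_{5+\varepsilon}=-\infty$.

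(c) In the variables $\xi,y_1,\dots,y_j,w$, minimize $w$ subject to
$$\pm(\xi y_{i+1}-y_i^2)-\xi^3\le w\quad(1\le i<j),\qquad\pm(\xi y_j-3\xi^3)-\xi^3\le w,$$
with both signs imposed. All constraint gradients at the origin equal $(0,\dots,0,-1)$, so the Mangasarian–Fromovitz condition holds. At a feasible point with $w<0$ we have $\xi>0$, $2\xi<\eta_j<4\xi$ and $|\eta_{i+1}-\eta_i^2|<\xi$. Hence all $\eta_i\to0$ along the curve, and (14) holds.

The points with $\xi>0$, $\eta_j=3\xi$, $\eta_i=\sqrt{\eta_{i+1}}$ and $w=-\xi^3$ are feasible, and their norm is asymptotic to $\xi$. So $\mu_3\le-1$. □

**Remark 2.** Let $k>9/2$. Take $\varepsilon=k-9/2$ in (a) and add $\|x\|^k$ to the objective function. The new objective belongs to $\mathcal H^k$ and grows with order $k$ along every feasible curve of degree at most $N$, yet the origin is not a local minimizer. For $k>5$ the same construction applies to (b). Together with Example 1, this shows that both ranges of $k$ in Theorem 1 are exact.

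## 4. Optimality conditions for cubic problems

For cubic objective functions, Lemmas 2 and 3 decide local minimality itself. They also give all possible rates of descent.

**Theorem 5.** *Let the constraints be linear and let $f_0$ be a polynomial of degree at most three. Suppose that $\bar x\in S$ is not a local minimizer. Then there are $\omega\in\{1,2,3,4,6\}$, constants $A,C>0$, and a polynomial curve $\gamma$, feasible for small $t\ge 0$, such that $\gamma(0)=\bar x$, $\gamma'(0)\ne0$ and*
$$f_0(\gamma(t))=f_0(\bar x)-At^\omega+O(t^{\omega+1}), \tag{16}$$
$$f_0(x)\ge f_0(\bar x)-C\|x-\bar x\|^\omega\quad\text{for all } x\in S\text{ near }\bar x. \tag{17}$$
*The degree of $\gamma$ is one if $\omega\le3$, at most two if $\omega=4$, and at most three if $\omega=6$. In particular, a feasible point is a local minimizer if and only if it is a minimizer along curves of degree three.*

**Proof.** If $\nabla f_0(0)d<0$ for some $d\in T$, take $\omega=1$. Otherwise $f_0=P_2+P_3$ on $K$. Call $\omega\in\{2,3,4,6\}$ *realized* if (16) holds for some curve with the stated properties and degree. We prove the following claim.

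*For every sequence $x_\nu\to0$ in $S$ with $f_0(x_\nu)<0$ there is a realized $\omega$ such that $f_0(x_\nu)=O(\|x_\nu\|^\omega)$ along a subsequence.*

The claim implies the theorem. Indeed, some $\omega$ is then realized, and we take the least one. If (17) failed, there would be a sequence with $f_0(x_\nu)/\|x_\nu\|^\omega\to-\infty$. The claim would give a smaller realized value.

To prove the claim we may assume, by Lemma 1, that $x_\nu\in K$. Put $r=\|x_\nu\|$, use (1), and regard $f_0$ as a polynomial in $a_1,\dots,a_p$. Since $f_0(x_\nu)<0$, some leading monomial $M$ has a coefficient $c<0$. Moreover, $f_0(x_\nu)=O(M)$. If $M$ is quadratic, Lemma 3 applied to $P_2$ gives a ray realizing $\omega=2$, and $M=O(r^2)$.

Let $M$ be cubic. Set the variables not appearing in $M$ equal to zero, and call the resulting polynomial $Q$. If $Q$ has no quadratic terms, Lemma 3 gives a ray realizing $\omega=3$, and $M=O(r^3)$.

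Suppose that $Q$ contains a quadratic monomial. This monomial is $O(M)$ and all variables tend to zero, so it does not divide $M$. Hence it is $\zeta^2$, where the variable $\zeta$ appears in $M$ to the first power. From $\zeta=O(M/\zeta)$ we see that $\zeta$ is the smallest variable of $M$. So $\zeta^2$ is the only quadratic monomial of $Q$, and
$$M=O\big((M/\zeta)^2\big)=O(r^4). \tag{18}$$

If $M=\xi^2\zeta$, then $\xi^3$ does not occur in $Q$. For $(\xi,\zeta)=(t,\varepsilon t^2)$ we get
$$Q=(c\varepsilon+O(\varepsilon^2))t^4+O(t^5).$$
A small $\varepsilon>0$ realizes $\omega=4$.

It remains to consider $M=\xi\eta\zeta$ with $\eta/\xi\to0$ and $\zeta/\eta\to0$. The monomials (2) do not occur, so
$$Q=c\,\xi\eta\zeta+c_1\zeta^2+c_2\eta^3+c_3\eta^2\zeta+\zeta^2\ell(\xi,\eta,\zeta),$$
where $\ell$ is a linear form. If $c_2=0$, the curve $(t,\varepsilon t,\varepsilon^2t^2)$ gives
$$Q=(c\varepsilon^3+O(\varepsilon^4))t^4+O(t^5),$$
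and $\omega=4$ is realized. If $c_2\ne0$, then $\eta^3=O(M)=O(\xi^2\eta^2)$ by (18). Hence $\eta=O(\xi^2)$ and $M=O(r^6)$. The curve $(t,\varepsilon^2t^2,\varepsilon^3t^3)$ gives
$$Q=(c\varepsilon^5+O(\varepsilon^6))t^6+O(t^7),$$
and $\omega=6$ is realized.

All these curves have nonnegative coordinates with respect to the independent vectors $v_i\in K$. So they are feasible for small $t$ and have nonzero initial velocity. □

**Example 4.** Parabolas are not enough, even with one constraint. Consider the problem
$$\text{Minimize}\quad f_0=x_3^2-2x_1x_2x_3+x_2^3\quad\text{subject to}\quad x_2\ge0.$$
We have $f_0=(x_3-x_1x_2)^2+x_2^2(x_2-x_1^2)$. At a feasible point with $f_0<0$ it follows that $0<x_2<x_1^2$ and $0<|x_3|<2|x_1|x_2$. Along a parabola from the origin this would give $0\ne x_3=O(t^3)$, which is impossible. So the origin is a pl-minimizer. It is not a local minimizer, because $f_0(t,t^2/2,t^3/2)=-t^6/8$.

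Here $\omega=6$. The values $\omega=1,2,3,4$ occur without constraints for $-x_1$, $-x_1^2$, $-x_1^3$ and $x_2^2-x_1^2x_2$, respectively.

## 5. Comparison remarks

For $k=2$ the sufficiency in Theorem 1 is of the kind known from [2,3,8]. Without constraints, Theorem 2 is the known fourth-derivative test [6,9]; see also [7]. In that case the Hessian is positive semidefinite and the cubic term vanishes on its kernel. With linear inequalities the Hessian need only be nonnegative on the critical cone, its zeros in that cone need not form a convex set, and the cubic term need not vanish on them. Lemmas 3–5 handle these difficulties, and the surviving cubic term is the source of the exponent $9/2$.

To our knowledge, this exponent, the exact ranges in Theorem 1, and the sharpness of the three exponents for curves of every fixed degree have not appeared before. Theorem 3(c) is a routine consequence of the second-order necessary conditions and is included to complete the comparison. The sharpness in Theorem 4 refers to all dimensions at once. We do not determine the best exponents for a fixed $n$.

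Unlike the characterizations in [12,15], Theorem 1 involves one fixed parabola at a time and requires no uniformity with respect to the parabola. The price is the restriction on $k$ and on the smoothness. Examples 1–3 and Remark 2 show that this price cannot be avoided.

Theorem 5 extends two known facts: descent rays exist at non-minimizers of quadratic programs [5], and descent parabolas exist at non-minimizers of unconstrained cubic polynomials [1]. Example 4 shows that one linear inequality can destroy the second property. Curves of degree three restore it for every polyhedron.
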